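# Dissolve: A Perfectly Trained Block-Causal Polynomial Mixer Forgets Its Subject

Claude

*Autonomous unpublished manuscript*

## Abstract

The block-causal Polynomial Mixer (PoM) denoises a video from a state that sums the past and never decays. We ask whether such a model, trained to optimality, keeps the subject of a long video. We consider videos whose frames are a random subject plus independent Gaussian variations of size $\tau$, for a dense class of subject laws that includes multimodal ones. For these videos the PoM state loses no information. We prove that the subject is lost anyway. For small $\tau$, the generated video is a cross-fade from its first frame to one deterministic image. The fade is centred at frame $1/\tau$ for flow matching and at frame $1/\tau^2$ for DDPM. For every $\tau$, the subject of frame $f$ approaches that image at the exact rate $(\log f)^{-1/4}$, with Gaussian fluctuations. Finally, we prove that writing re-noised finished frames into the state gives a subject that lasts forever, with no retraining.

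## 1. Introduction

Picard and Dufour [1] replace attention by the Polynomial Mixer, in which tokens communicate through a sum of polynomial features. With a block-causal mask, this sum is updated one frame at a time, and they propose very long videos as an application. Their video model uses one noise level for the whole clip. In their evaluation, the mask lowers subject consistency from 90.6% to 80.4%. They attribute this to the model having trouble with the prompt in the first frames.

A sum has no window and no forget gate, so it seems an ideal memory for something that does not change. This suggests a question. *If training were perfect, how long would a block-causal PoM keep its subject, and what would it generate afterwards?*

We answer it for videos whose only temporal structure is a permanent subject. The answer comes from a conflict between two orders. The mean of $f$ noisy frames reveals the subject once the noise variance falls to about $f$, so late frames choose a subject *before* early frames do. The mask hides this choice from the early frames, which make their own. They then pull the later frames toward them, but the pull travels at finite speed in $\log f$. Frames beyond its reach average many nearly independent choices.

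Our contributions are as follows.

- ✓ We identify the generated video, uniformly over all frames, as a cross-fade with an explicit profile and horizon (Theorem 2).
- ✓ We prove that its subject converges to a deterministic image, and we give the exact rate and the limiting fluctuations (Theorem 3).
- ✓ We prove that a change in what is written to the state makes the same denoiser accurate uniformly in the length of the video (Theorem 6).

## 2. Related Work

**Causal video diffusion.** Drift in long videos is usually traced to imperfect networks, limited memory, or contexts unlike those seen in training [3–5]. Zhu et al. [6, Prop. 3.4] prove that a model trained on noisy contexts has positive error when given clean ones. In our setting the network is optimal, its memory is sufficient, and its context is at the noise level used in training.

The closest observation we know is in FloodDiffusion [7], which argues that frames denoised together need bidirectional attention. Indeed, a causal denoiser provides the conditional scores studied in [8], and these differ from the joint score. HiAR [9] uses contexts at matched noise levels, but retrains the network on its own rollouts, so our theorems do not apply to it. The theory of PoM [1, 2] concerns equivariance and universality. To our knowledge, no earlier work determines the horizon or the limit of the video generated by an optimal causal denoiser.

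The re-noising rule of Section 4 is the replacement method of [10, 11]. Our contribution there is the guarantee for unbounded lengths.

**Critical noise levels and causal averaging.** Global features are decided in a limited range of noise levels [12], and this range moves with the number of redundant pixels [13]. Repeated causal averaging is known to favour the first token of a deep transformer [14, 15]. The binomial formula that we use for iterated running means is their classical representation as Hausdorff means [16, Ch. XI]. Our results come from the interaction of these two effects during sampling.

## 3. Subject Videos and the Block-Causal Mixer

A *subject video* is a sequence of frames in $\mathbb R^p$,
$$X_f=\theta+\tau\xi_f\quad(f\ge1),\qquad \theta=V+Z,\qquad 0<\tau\le1 .$$
Here $Z$ and the $\xi_f$ are standard Gaussian, $V$ is any centred vector with $|V|\le R$, and all are independent. After a translation and a change of units, this covers any compactly supported subject law blurred by an isotropic Gaussian, with $\tau$ measured in units of the blur.

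A bar denotes a running mean, as in $\bar y_f=f^{-1}\sum_{j\le f}y_j$. We write $\|\cdot\|=(\mathbb E|\cdot|^2)^{1/2}$ and use this norm in $O(\cdot)$ for random vectors. Unless stated otherwise, constants depend only on $p$, $R$ and the parameter $\kappa$ introduced below.

Up to scaling, the network sees $Y_f=X_f+\sigma\varepsilon_f$, with standard Gaussian $\varepsilon_f$ and the same $\sigma$ for all frames. Under the block-causal mask, the tokens of frame $f$ read the state
$$H_f=\sum_{\text{tokens }x\text{ of frames }\le f}\Big[h(W_1x);\ \dots;\ \prod_{m=1}^k h(W_mx)\Big].$$
Let $g_\lambda(m)$ be the posterior mean of $\theta$ given an observation $m\sim\mathcal N(\theta,\lambda^{-1}I)$.

**Proposition 1 (The state is sufficient).** *Let $v=\sigma^2+\tau^2$. Among all block-causal functions, the diffusion and flow-matching losses are minimized by the denoiser*
$$D_f(y)=y_f+\frac{\sigma^2}{v}\big(g_{f/v}(\bar y_f)-y_f\big).$$
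*It depends on the past only through a PoM state of degree 2 and size $2p$.*

*Proof.* Both losses are weighted squared errors on $X_f$, so the minimizer is $\mathbb E[X_f\mid Y_{\le f}]$. We have $\mathbb E[X_f\mid\theta,Y_{\le f}]=Y_f+\frac{\sigma^2}{v}(\theta-Y_f)$, and $\bar Y_f\sim\mathcal N(\theta,\frac vfI)$ is sufficient for $\theta$. This gives the formula.

For the state, give each token a one-hot code of its position in the frame and let $h$ be the identity. For each of the $p$ coordinates of a frame, let $W_1$ read the indicator of its position and $W_2$ its value. Then $H_f=[f\mathbf 1;\,f\bar y_f]$. ∎

### 3.1 Sampling with a causal mask

We use the standard family of samplers [10, 17], indexed by $\kappa\ge\frac12$. Per unit decrease of $\sigma^2$, the drift is $\kappa(D_f-y_f)/\sigma^2$ and the injected variance is $2\kappa-1$. The value $\kappa=\frac12$ gives the ODE of DDIM and flow matching, and $\kappa=1$ gives DDPM. Without the mask, all of them are exact for every length.

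Put $s=-\log(\sigma^2+\tau^2)$, which increases to $T=2\log(1/\tau)$. The sampler becomes
$$dy_f=\kappa\big(g_{fe^s}(\bar y_f)-y_f\big)\,ds+\sqrt{2\kappa-1}\,e^{-s/2}\,dB_f .$$
The system is triangular. Generating frames sequentially, with one stored state per noise level, therefore gives the same video as generating them in parallel.

Let $z_f$ be independent standard stationary solutions of $dz_f=-(\kappa-\frac12)z_f\,ds+\sqrt{2\kappa-1}\,dB_f$. For $\kappa=\frac12$ they are constant Gaussian vectors. Writing $y_f=e^{-s/2}z_f+u_f$, we obtain the generated frames $\hat X_f$ from
$$\dot u_f=\kappa\big(g_{fe^s}(e^{-s/2}\bar z_f+\bar u_f)-u_f\big),\qquad \hat X_f=u_f(T)+\tau z_f(T).\tag{1}$$
We start from pure noise, $u_f(s_0)=0$, and let $s_0\to-\infty$. Appendix A shows that the limit exists and that $\hat X_1$ has exactly the law of $X_1$. The mask is thus the only source of error.

The vectors $z_f(T)$ are independent and standard Gaussian, so $u_f(T)$ plays the role of the subject of frame $f$. An observable version is $M_f=f^{-1}\sum_{j\le f}\hat X_j$. For a real video, this mean converges to $\theta$.

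### 3.2 Theoretical analysis

The two theorems below involve the same deterministic image $\theta_*\in\mathbb R^p$, which depends only on $\kappa$ and the law of $V$. Let $\Phi$ be the standard normal distribution function.

**Theorem 2 (Dissolve).** *Let*
$$F=\tau^{-2\kappa},\qquad \omega_f=\Phi\left(\frac{\log(F/f)}{\sqrt{2\log F}}\right).$$
*Then*
$$\lim_{\tau\to0}\ \sup_{f\ge1}\ \big\|\hat X_f-\omega_f\hat X_1-(1-\omega_f)\theta_*\big\|=0 .$$

In particular, the subject consistency $\mathbb E\langle\hat X_1,\hat X_f\rangle/\mathbb E|\theta|^2$ equals $\omega_f+o(1)$. It tends to 1 for $f\le F^{1-\epsilon}$ and to 0 for $f\ge F^{1+\epsilon}$. For real videos it equals 1 for all $f\ge2$.

**Theorem 3 (Collapse).** *There is a positive definite matrix $\Gamma$, independent of $\tau$, such that for every fixed $\tau$,*
$$\sqrt{\log f}\ \,\mathbb E|M_f-\theta_*|^2\longrightarrow\operatorname{tr}\Gamma\qquad(f\to\infty).$$
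*As $A\to\infty$, the process $r\mapsto A^{1/4}\big(M_{\lceil\exp(A+r\sqrt A)\rceil}-\theta_*\big)$ converges in finite-dimensional distributions to the centred Gaussian process with covariance*
$$\exp\Big(-\frac{1+\kappa}{8\kappa}(r-r')^2\Big)\,\Gamma .$$
*Both statements also hold for $u_f(T)$. If $V$ is symmetric, then $\theta_*=0$. If $V=0$ and $\kappa=\frac12$, then $\Gamma=\frac18(3\pi/2)^{3/2}I$.*

For example, suppose that the data contain two well-separated, equally likely classes $V=\pm V_0$. The generated subject then converges to their midpoint, which lies far from almost all of the training data.

The proofs rest on two lemmas. The first says that frame $f$ receives new content only near the noise level $s=-\log f$. At other levels it just moves toward the running mean.

**Lemma 4 (Transport).** *We have $\|u_f(s)\|\le C$ and*
$$\dot u_f=\kappa(\bar u_f-u_f)+\kappa w_f,\qquad \|w_f(s)\|\le Ce^{-|s+\log f|/2}.$$

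The second says that this content is asymptotically stationary in $\log f$, and that a late frame averages it over a window of width about $\sqrt{\log f}$. Let $\varsigma^2=2\kappa/(1+\kappa)^3$, and let $\varphi_L$ be the density of $\mathcal N\big(\frac{\kappa L}{1+\kappa},\varsigma^2L\big)$.

**Lemma 5 (Averaging).** *There are a stationary square-integrable process $(Q(a))_{a\in\mathbb R}$ and a positive definite matrix $\Sigma$, neither depending on $\tau$, with the following properties. Set $\theta_*=\mathbb EQ(0)$.*

*(a) For fixed $\tau$ and $L=T+\log f\to\infty$, both $u_f(T)$ and $M_f$ equal*
$$\int\varphi_L(n)\,Q(\log f-n)\,dn+O_\tau(L^{-1/3}).$$

*(b) The vectors $S_\nu(\phi)=\nu^{-1/2}\int\phi(a/\nu)(Q(a)-\theta_*)\,da$ satisfy $\|S_\nu(\phi)\|\le C|\phi|_{L^2(\mathbb R)}$. As $\nu\to\infty$, any finite family of them converges in law and in second moments to centred jointly Gaussian vectors with covariances $\Sigma\int\phi_1\phi_2$.*

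*(c) If $V$ is symmetric, then $\theta_*=0$. If $V=0$ and $\kappa=\frac12$, then $\Sigma=\frac{\pi^2}{4}I$.*

The lemmas are proved in Appendices A and B.

*Proof of Theorem 3.* Take $f=\lceil\exp(A+r\sqrt A)\rceil$. In the variable $a=\log f-n$, the kernel in (a) is Gaussian, with mean $(A+r\sqrt A)/(1+\kappa)+O_\tau(1)$ and variance $\varsigma^2A(1+o(1))$. By stationarity we may shift $a$ by $A/(1+\kappa)$ for all $r$ at once.

The process in the theorem then becomes $S_{\sqrt A}(\phi_{r,A})+O_\tau(A^{-1/12})$. Here $\phi_{r,A}$ converges in $L^2(\mathbb R)$ to the density $\phi_r$ of $\mathcal N(r/(1+\kappa),\varsigma^2)$. Since
$$\int\phi_r\phi_{r'}=\frac1{2\sqrt\pi\,\varsigma}\exp\Big(-\frac{1+\kappa}{8\kappa}(r-r')^2\Big),$$
parts (b) and (c) give all the claims, with $\Gamma=\Sigma/(2\sqrt\pi\,\varsigma)$. ∎

*Proof of Theorem 2.* Let $J_t$ be the Markov chain that starts at $f$ and jumps at rate $\kappa$ from $j$ to a uniform element of $\{1,\dots,j\}$. Its generator is $u\mapsto\kappa(\bar u-u)$. For $0\le h\le T$, Lemma 4 and variation of constants give
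$$u_f(T)=\sum_j\mathbb P(J_{T-h}=j)\,u_j(h)+O(e^{-h/2}),\tag{2}$$
uniformly in $f$ and $T$.

Given $\epsilon>0$, fix $h$ with $e^{-h/2}\le\epsilon$. The case $f=1$ of (2) gives $u_1(h)=\hat X_1+O(\epsilon+\tau)$. The differential equation in (1) does not involve $\tau$. Theorem 3, applied with stopping time $h$, therefore gives $j_0$ such that $\|u_j(h)-\theta_*\|\le\epsilon$ for $j>j_0$. It remains to show that, uniformly in $f$ as $T\to\infty$,
$$\mathbb P(J_{T-h}=1)=\omega_f+o(1),\qquad \mathbb P(J_{T-h}>j_0)=1-\omega_f+o(1).\tag{3}$$

A binomial variable with $j-1$ trials and a uniform success probability is uniform on $\{0,\dots,j-1\}$. Hence
$$J_t-1\sim\operatorname{Bin}\big(f-1,e^{-N_t}\big),$$
where $N_t$ is a sum of $\operatorname{Poisson}(\kappa t)$ independent unit exponential variables. The variable $N_t$ has mean $\kappa t$ and variance $2\kappa t$.

Write $N=N_{T-h}$ and consider two events.

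- On $\{N\ge\log f+T^{1/4}\}$, the conditional probability of $J_{T-h}>1$ is at most $\exp(-T^{1/4})$.
- On $\{N\le\log f-T^{1/4}\}$, we have $f\ge2$ and the binomial has mean at least $\frac12\exp(T^{1/4})$. By Chebyshev's inequality, the conditional probability of $J_{T-h}\le j_0$ tends to 0 uniformly.

Since $\log F=\kappa T$, the central limit theorem shows that these events have probabilities $\omega_f+o(1)$ and $1-\omega_f+o(1)$, uniformly in $f$. This proves (3). The supremum in the theorem thus has upper limit at most $C\epsilon$, and $\epsilon$ was arbitrary. ∎

## 4. Diffusion with a Re-noised State

In (1), the state at noise level $\sigma$ contains what the earlier frames looked like *while* they were at level $\sigma$. We now replace this by a noisy copy of what they became.

When frame $j$ is finished, draw a fresh standard Gaussian $\varepsilon_j$ and write $\hat X_j+\sigma\varepsilon_j$ into the state of each level $\sigma$. This takes one extra network evaluation per frame and level, and the states keep their size. Frame $f$ is generated as before, with $\bar y_f$ replaced by
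$$\frac1f\Big(y_f+\sum_{j<f}(\hat X_j+\sigma\varepsilon_j)\Big).\tag{4}$$

**Theorem 6 (Permanent subject).** *For the re-noised sampler there is a random vector $\Theta$ such that*
$$\|\hat X_f-\Theta-\tau z_f(T)\|\le C\sqrt\tau\,f^{-1/4}\qquad(f\ge1).$$
*The generated video can be coupled with a real one so that $\sup_{f\ge1}\|\hat X_f-X_f\|\le C\sqrt\tau$.*

*Proof.* The first frame is unchanged. Fix $f\ge2$, and put $\lambda=fe^s$, $\beta=\lambda/(1+\lambda)$ and $d_f=u_f-M_{f-1}$. Then (4) equals $M_{f-1}+d_f/f+\eta$, where $\|\eta\|\le\sqrt{p/\lambda}$.

By (5) below, $g_\lambda(m)=\beta m+(1-\beta)b$ with $|b|\le R$. Therefore
$$\dot d_f=-\kappa(1-\beta/f)\,d_f+\kappa\big(\beta\eta+(1-\beta)(b-M_{f-1})\big).$$
The damping rate is at least $\frac14$. The last term has norm at most $C(1+\|M_{f-1}\|)\min(1,\lambda^{-1/2})$. With $L=T+\log f$, we get
$$\|d_f(T)\|\le C(1+\|M_{f-1}\|)\int_{-\infty}^Le^{-(L-\ell)/4}\min(1,e^{-\ell/2})\,d\ell\le C(1+\|M_{f-1}\|)\sqrt\tau f^{-1/4}.$$

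Now $M_f=M_{f-1}+(\tau z_f(T)+d_f(T))/f$. The series $\sum z_f(T)/f$ converges in $L^2$, and $\sum f^{-5/4}<\infty$. The discrete Gronwall inequality thus gives $\sup_f\|M_f\|\le C$. Summing the tails shows that $M_f$ has a limit $\Theta$ with $\|M_f-\Theta\|\le C\sqrt\tau f^{-1/4}$. The first claim follows from $\hat X_f=M_{f-1}+d_f(T)+\tau z_f(T)$ for $f\ge2$, and from $\hat X_1=M_1$.

For the coupling, set $X_1=\hat X_1$ and draw $\theta$ from its posterior given $X_1$, using fresh randomness. Set $X_f=\theta+\tau z_f(T)$ for $f\ge2$. This is a real video, and $\|\Theta-\theta\|\le\|\Theta-M_1\|+\tau\sqrt p\le C\sqrt\tau$. ∎

## 5. Discussion

A block-causal PoM with one noise level per clip can store everything it needs and still lose its subject. A larger state cannot help, and causal attention has the same optimum. A more stochastic sampler lengthens the horizon but does not prevent the collapse. Re-noising gives an error bound that does not grow with the length.

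Our theorems concern an idealized model. They do not cover discretized samplers, singular subject laws or non-Gaussian variations between frames. The collapse is also slow, so short clips would show only the start of the fade. The loss of consistency reported in [1] has the predicted sign, but we have run no experiments and do not claim to explain its size.

## A. Proof of Lemma 4

We treat two index sets together. Either $x\in\{1,2,\dots\}$ with the discrete running mean, or $x\in(0,\infty)$ with $\bar U(x,s)=x^{-1}\int_0^xU(x',s)\,dx'$. The time $s$ ranges over $\mathbb R$. Put
$$\lambda=xe^s,\qquad \ell=\log\lambda,\qquad \beta=\frac\lambda{1+\lambda},\qquad \alpha=\frac{\sqrt\lambda}{1+\lambda}.$$
Then $\partial_\ell\beta=\beta(1-\beta)=\alpha^2$ and $|\partial_\ell\alpha|\le\alpha/2$.

**The posterior mean.** Conditioning first on $V$ gives
$$g_\lambda(m)=\beta m+(1-\beta)\,b(\beta m,\beta),\qquad b(y,\beta)=\frac{\mathbb E\,Ve^{y\cdot V-\beta|V|^2/2}}{\mathbb E\,e^{y\cdot V-\beta|V|^2/2}}.\tag{5}$$
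We have $|b|\le R$ and $b(0,0)=0$. The derivatives of $b$ are covariances of bounded variables, so $b$ is Lipschitz, with $|\partial_yb|\le R^2$ in operator norm. Set
$$G(\ell,\zeta,m)=g_\lambda(\lambda^{-1/2}\zeta+m)=\beta m+\alpha\zeta+(1-\beta)\,b(\beta m+\alpha\zeta,\beta).$$
With $S=1+|m|+|\zeta|$, it follows that
$$|G|\le C\sqrt\beta\,S,\qquad |G-m|\le C\sqrt{1-\beta}\,S,\tag{6}$$
$$|\partial_mG|\le\Lambda:=\beta+R^2\alpha^2,\qquad |\partial_\zeta G|\le C\alpha,\qquad |\partial_\ell G|\le C\alpha S.\tag{7}$$

**The equation.** An *input* is a measurable random field $\zeta(x,s)$ with $\sup\|\zeta\|\le\rho<\infty$. Constants may now depend on $\rho$. Define
$$\mathcal I\phi(x,s)=\int_{-\infty}^s\kappa e^{-\kappa(s-s')}\phi(x,s')\,ds',\qquad \mathcal K\phi=\mathcal I(\Lambda\bar\phi),$$
and consider
$$U=\mathcal I\,G(\ell,\zeta,\bar U).\tag{8}$$
Equation (1) is the discrete case, with $\zeta(f,s)=\sqrt f\,\bar z_f(s)$ and $\rho=\sqrt p$. Since $\Lambda\le C\lambda$ and $\mathcal I\lambda^n\le\kappa\lambda^n/n$, induction gives
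$$\mathcal K^n1\le(C\lambda)^n/n!.\tag{9}$$

Let $\Psi=R+2\kappa\rho\arctan\sqrt\lambda$. This function is bounded and increasing in $x$, and $\dot\Psi=\kappa\rho\alpha$. If $\|U\|\le\Psi$, then
$$\|G(\ell,\zeta,\bar U)\|\le\beta\Psi+\rho\alpha+(1-\beta)R\le\Psi+\dot\Psi/\kappa,$$
and $\mathcal I$ maps the right side to $\Psi$. The Picard iterates of (8) started from 0 are therefore bounded by $\Psi$. By (7) and (9) they converge, and their limit is the only solution bounded in norm. Its value at $x$ depends only on the input at indices $x'\le x$.

**The source.** Put $w=G(\ell,\zeta,\bar U)-\bar U$, so that $\dot U=\kappa(\bar U-U)+\kappa w$. The first bound in (6) shows that $U$, $\bar U$ and $w$ have norm at most $C\sqrt\lambda$. The second gives $\|w\|\le C\lambda^{-1/2}$. Hence
$$\|U\|+\|\bar U\|\le C\min(1,\sqrt\lambda),\qquad \|w\|\le Ce^{-|\ell|/2}.\tag{10}$$

**The initial condition.** Consider two solutions of (1) on $[s_0,T]$. By (7) and Gronwall's inequality, their largest distance over the first $f$ frames is multiplied by at most $e^{-\kappa(T-s_0)}\exp(Cfe^T)$. Thus all initial conditions bounded in norm lead to the solution of (8) as $s_0\to-\infty$. In particular (10) proves the lemma.

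One such initial condition is $u_1(s_0)=\theta$, independent of $z_1$. It starts the first frame from its true noisy law. That frame is driven by its exact score, so time reversal [10, 17] shows that $\hat X_1$ has the law of $X_1$. ∎

## B. Proof of Lemma 5

Let $W(x,s)$ be a continuous centred Gaussian field with covariance $\min(x,x')\,e^{-(\kappa-1/2)|s-s'|}I$. We realize $z_f(s)=W(f,s)-W(f-1,s)$. The *standard input* is $\zeta=W/\sqrt x$.

For any input, let $U$ and $w$ come from (8) with continuous index, and define
$$Q(a)=\frac\kappa{1+\kappa}\int_{\mathbb R}w(e^a,s)\,ds .$$
By (10), $\|Q(a)\|\le C$. The maps $(x,s)\mapsto(e^hx,s-h)$ preserve both equation (8) and the law of the standard input. So $Q$ is stationary for that input, and also for that input plus a constant vector. The process in Lemma 5 is the one given by the standard input.

### Step 1: Stability

Let $c=1/(8\kappa)\le\frac14$ and $\gamma=\frac12-c$. Suppose that a field $U'$ is bounded in norm and satisfies $U'=\mathcal I(G(\ell,\zeta,\bar U')+\delta)$, where $\|\delta\|\le Kx^{-1/2}\lambda^\gamma$. We claim that
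$$\|U-U'\|+\|\bar U-\bar U'\|\le CKx^{-1/2}\lambda^\gamma=CKx^{-c}e^{\gamma s}.\tag{11}$$

Take $\Psi=x^{-c}\exp\big(\gamma s+\frac{\kappa R^2}{1-c}\beta\big)$. Since $\beta$ increases with $x$, we have $\bar\Psi\le\Psi/(1-c)$. Using $\Lambda\le1+R^2\alpha^2$ and $\dot\beta=\alpha^2$,
$$\dot\Psi+\kappa\Psi-\kappa\Lambda\bar\Psi\ \ge\ \Big(\gamma-\frac{\kappa c}{1-c}\Big)\Psi\ \ge\ \frac\Psi{12}.$$
Thus $\Psi\ge\mathcal K\Psi+\mathcal I\Psi/(12\kappa)$.

The function $E=\|U-U'\|$ satisfies $E\le\mathcal KE+K\,\mathcal I\Psi$. So the bounded function $E_+=\max(E-12\kappa K\Psi,0)$ satisfies $E_+\le\mathcal KE_+$, and it vanishes by (9). Averaging over $x$ gives the bound on running means, which completes (11).

We draw two consequences.

*Discrete and continuous indices.* Take the standard input and $U'(x,s)=u_{\lceil x\rceil}(s)$. Then $\delta$ is the change in $G(\ell,\zeta,\bar U')$ when $x$ is replaced by $\lceil x\rceil$.

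For $x\ge1$, the three arguments change by $O(1/x)$, $O(x^{-1/2})$ and $O(1/x)$. By (7),
$$\|\delta\|\le Cx^{-1/2}\min(1,\sqrt\lambda)\le Cx^{-1/2}\lambda^\gamma .$$
For $x<1$, (6) gives $\|\delta\|\le C\min(1,e^{s/2})$, which implies the same bound. Since $M_f=\bar u_f(T)+O(f^{-1/2})$, (11) gives
$$u_f(T)=U(f,T)+O_\tau(f^{-c}),\qquad M_f=\bar U(f,T)+O_\tau(f^{-c}).\tag{12}$$

*Change of input.* Suppose that two inputs satisfy $\|\zeta-\zeta'\|\le Kx^{-1/2}$ for $x\le e^a$. Their values at larger $x$ do not affect $Q(a)$, so we may take them equal there. By (7) and (11), at $x=e^a$ we have $\|w-w'\|\le CKe^{-a/2}e^{\gamma\ell}$. Take the geometric mean of this bound and the one from (10). It is integrable in $\ell$ because $0<\gamma<\frac12$, and so
$$\|Q(a)-Q'(a)\|\le C\sqrt K\,e^{-a/4}.\tag{13}$$

### Step 2: The Gaussian window

We show that, for every input and $L=A+T\to\infty$,
$$U(e^A,T)=\int\varphi_L(n)\,Q(A-n)\,dn+O(L^{-1/3}).\tag{14}$$

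With continuous index, the generator $\phi\mapsto\kappa(\bar\phi-\phi)$ belongs to the process $xe^{-N_t}$, with $N_t$ as in the proof of Theorem 2. Apply variation of constants from $s=-\infty$. The initial term vanishes by (10), so
$$U(e^A,T)=\kappa\int_0^\infty\!\!\int w(e^{A-n},T-t)\,\mathbb P(N_t\in dn)\,dt .$$
The atom $e^{-\kappa t}$ of $N_t$ at 0 contributes $O(Le^{-L/2})$. On $n>0$, the density of $N_t$ is
$$q_t(n)=e^{-\kappa t-n}\sqrt{\kappa t/n}\;I_1\big(2\sqrt{\kappa tn}\big),$$
where $I_1$ is the modified Bessel function. Put $k_L(n)=q_{L-n}(n)\mathbf 1_{0<n<L}$ and substitute $\ell=L-n-t$. The rest of the integral becomes
$$\kappa\iint k_{L-\ell}(n)\,w(e^{A-n},\ell-A+n)\,dn\,d\ell .$$
Replacing $k_{L-\ell}$ by $\varphi_L/(1+\kappa)$ gives the main term of (14). By (10), the error is at most
$$C\int e^{-|\ell|/2}\,\Big|k_{L-\ell}-\frac{\varphi_L}{1+\kappa}\Big|_{L^1}\,d\ell.\tag{15}$$

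To estimate $k_L$, write $n_0=\kappa L/(1+\kappa)$, $n=n_0+h$ and $t=L-n$. Then $n-\kappa t=(1+\kappa)h$. For $|h|\le L^{0.55}$, the expansion $I_1(z)=e^z(2\pi z)^{-1/2}(1+O(1/z))$ gives
$$k_L(n)=\frac{1+O(L^{-0.35})}{\sqrt{4\pi n_0}}\exp\Big(-\frac{(1+\kappa)^2h^2}{4n_0}\Big)=\big(1+O(L^{-0.35})\big)\frac{\varphi_L(n)}{1+\kappa}.$$
For larger $|h|$, the bound $I_1(z)\le ze^z/2$ gives
$$k_L(n)\le\kappa L\,e^{-(\sqrt n-\sqrt{\kappa t})^2}\le\kappa L\,e^{-L^{0.1}/C}.$$
Hence $|k_L-\varphi_L/(1+\kappa)|_{L^1}=O(L^{-1/3})$. Together with $k_L\le\kappa L$, this also bounds $|k_L|_{L^1}$ uniformly in $L$.

In (15), the range $|\ell|>\log L$ therefore contributes $O(L^{-1/2})$. On the remaining range, $|\varphi_{L-\ell}-\varphi_L|_{L^1}=O(L^{-1/2}\log L)$. This proves (14).

The same expansion holds for $\bar U(e^A,T)=\int_0^\infty e^{-h}U(e^{A-h},T)\,dh$. Indeed, the range $h>\log L$ has weight $1/L$, and for smaller $h$ the Gaussian kernel changes by $O(L^{-1/2}\log L)$ in $L^1$. With (12), this proves part (a).

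### Step 3: The central limit theorem

For an interval $I$, let $\mathcal F_I$ be generated by the increments $W(x,s)-W(x',s)$ with $\log x,\log x'\in I$. Non-overlapping intervals give independent $\sigma$-fields.

Apply (13) to the input $\zeta'=x^{-1/2}\big(W(x,s)-W(\min(x,e^{a-h}),s)\big)$. Its $Q'(a)$ is $\mathcal F_{[a-h,a]}$-measurable, so
$$\big\|Q(a)-\mathbb E[Q(a)\mid\mathcal F_{[a-h,a]}]\big\|\le Ce^{-h/4}.\tag{16}$$
It follows that $|\operatorname{Cov}(Q(0),Q(h))|\le Ce^{-|h|/4}$. Define $\Sigma=\int\operatorname{Cov}(Q(0),Q(h))\,dh$. Young's inequality gives the bound in (b). Continuity of translations in $L^2(\mathbb R)$ gives the convergence of second moments.

We use the following case of [18, Theorem 21.1]. Let $\eta_j$ be a fixed real function of the $j$-th shift of an i.i.d. sequence $(\Xi_i)$, centred and square-integrable. Suppose that
$$\sum_m\big\|\eta_0-\mathbb E[\eta_0\mid\Xi_{-m},\dots,\Xi_m]\big\|<\infty .$$
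Then $n^{-1/2}\sum_{j=1}^n\eta_j$ converges in law to $\mathcal N(0,\sum_j\mathbb E\eta_0\eta_j)$.

Take for $\Xi_j$ the increments of $e^{-j/2}W(e^jx,s-j)$ over $x\in[e^{-1},1]$. Take for $\eta_j$ any fixed linear form applied to $\int_{j-1}^j(Q-\theta_*)$. The hypothesis holds by (16). Thus $S_\nu(\mathbf 1_I)$ is asymptotically Gaussian for every bounded interval $I$.

By (16) again, $S_\nu(\mathbf 1_I)$ is within $O(\nu^{-1/2})$ of an $\mathcal F_{\nu I}$-measurable vector. The limits for disjoint intervals are therefore independent. This proves joint convergence for step functions. The bound in (b) extends it to $L^2(\mathbb R)$.

### Step 4: Special cases

If $V$ is symmetric, then $G$ is odd in $(\zeta,m)$. So $Q$ is odd in the input, and $\theta_*=0$.

If $V=0$, equation (8) is linear, and we denote its solution by $U^{\rm lin}$. The function $\phi=\arctan\sqrt\lambda$ satisfies $\dot\phi=\alpha/2$ and $\beta\bar\phi-\phi=-\alpha$. A constant input $\zeta_0$ therefore gives
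$$U^{\rm lin}=\frac{2\kappa}{2\kappa+1}\arctan(\sqrt\lambda)\,\zeta_0\ \longrightarrow\ \frac{\pi\kappa}{2\kappa+1}\,\zeta_0\qquad(\lambda\to\infty).\tag{17}$$

Now let $V=0$ and $\kappa=\frac12$, so that the standard input does not depend on $s$. The Picard series writes $\bar U$ as an integral of $\zeta$ against a positive measure, whose mass is at most $C\min(1,\sqrt\lambda)$ by (17). Since $w=\alpha\zeta-(1-\beta)\bar U$, we get
$$Q(a)=\int\zeta(e^{a-n})\,\mu(dn)$$
for a finite signed measure $\mu$. By (14) and (17) with a constant input, $\mu(\mathbb R)=\pi/4$. The process $\zeta(e^a)$ has covariance $e^{-|a-a'|/2}I$, whose integral is $4I$. Hence $\Sigma=\frac{\pi^2}4I$, which proves (c).

### Step 5: Positive definiteness

We return to general $V$ and $\kappa$, and fix a unit vector $v$. For $n\ge1$, define
$$P_n=\int_0^\infty\mathbb E\big[v\cdot(Q(a)-\theta_*)\mid\mathcal F_{[0,n]}\big]\,da .$$
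This integral converges in $L^2$ by (16).

Project $\int_0^{mn}v\cdot(Q-\theta_*)$ on the independent $\sigma$-fields $\mathcal F_{[jn,(j+1)n]}$, for $0\le j<m$. By stationarity and (16), the $j$-th projection has norm $\|P_n\|+O(e^{-(m-j-1)n/4})$. Bessel's inequality and the limit $m\to\infty$ give
$$v^\top\Sigma v\ge\|P_n\|^2/n .$$
It suffices to show that $P_n\ne0$ for some $n$. We do this by shifting the noise.

For every input, induction on the Picard iterates gives $\|U-U^{\rm lin}\|\le R$, because $\beta R+(1-\beta)R=R$. Let $\theta_*(h)$ be the mean of $Q$ for the input $W/\sqrt x+hv$. Taking expectations in (14) and using (17),
$$\Big|\theta_*(h)-\frac{\pi\kappa}{2\kappa+1}hv\Big|\le R .$$
We can thus fix $h>0$ with $v\cdot(\theta_*(h)-\theta_*)\ge1$.

For $\chi:\mathbb R\to[0,1]$, let $Q^\chi$ be obtained by adding
$$h\,v\,\chi(s)\big(\sqrt{\min(x,e^n)}-1\big)_+\tag{18}$$
to $W$. Set $\Delta(\chi)=\int_0^\infty v\cdot(\mathbb EQ^\chi(a)-\theta_*)\,da$.

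The new input is within $he^{n/2}x^{-1/2}$ of the standard one. By (13), the integrand is $O_h(e^{-(a-n)/4})$ for $a\ge n$, uniformly in $\chi$. When $\chi\equiv1$, the new input is also within $hx^{-1/2}$ of $W/\sqrt x+hv$ on $x\le e^n$. By (13), the integrand is then at least $1-O_h(e^{-a/4})$ for $0\le a\le n$. Hence $\Delta(1)\ge n-O_h(1)$, and we fix $n$ such that $\Delta(1)>0$.

If $\kappa=\frac12$, take $\chi\equiv1$. If $\kappa>\frac12$, let smooth compactly supported functions $\chi$ tend to 1 pointwise. The corresponding solution differs from the one for $\chi\equiv1$ by at most $Ch\sum_j\mathcal K^j\mathcal I(1-\chi)$, which tends to 0 pointwise by (9). By (10) and the uniform tail bound above, dominated convergence gives $\Delta(\chi)\to\Delta(1)$. We may therefore choose such a $\chi$ with $\Delta(\chi)>0$.

In both cases, $\chi$ lies in the Cameron–Martin space of the kernel $e^{-(\kappa-1/2)|s-s'|}$. The factor of (18) that depends on $x$ has a square-integrable derivative supported in $[1,e^n]$. So (18) is a Cameron–Martin shift of $W$, and its density $\mathcal Z$ is square-integrable and $\mathcal F_{[0,n]}$-measurable. Therefore
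$$\mathbb E[\mathcal ZP_n]=\Delta(\chi)>0 .$$
Hence $P_n\ne0$, and $\Sigma$ is positive definite. ∎
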